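\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Pf}{Pf}

\title{The Grassmann Central Limit Theorem\\ from Associativity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the Central Limit Theorem for i.i.d.\ mean-zero Grassmann variables with finite moments, in the sense of convergence of correlators. It yields the exact scaling $N^{1-r/2}$ of the $r$-th connected correlator at every width $N$, in the discrete and continuous cases at once. Starting from the standard recursion that defines connected correlators, the proof singles out one summand and moves one pair of brackets in an associative product. This requires no sources, exponentials, logarithms, or sums over set partitions. As a by-product, it is enough that each summand be independent of the sum of the others.
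\end{abstract}

\tableofcontents

\section{Introduction}

Since the work of Neal \cite{Neal}, the Central Limit Theorem (CLT) has explained why wide neural networks are Gaussian processes. In the neural network field theory (NN-FT) correspondence \cite{HMS}, it produces free fields at infinite width. Frank, Halverson, Maiti, and Ruehle \cite{FHMR} extended the correspondence to fermions by means of a Grassmann CLT. For i.i.d.\ mean-zero Grassmann vectors or fields $X_i$ with finite moments, they showed that the connected correlators of $\psi=N^{-1/2}\sum_{i=1}^N X_i$ obey
\begin{equation}
  \kappa^{(r)}_\psi=N^{1-r/2}\,\kappa^{(r)}_{X_1}\;,\label{eq:intro}
\end{equation}
so that only the connected two-point function survives as $N\to\infty$.

Limit theorems for anticommuting variables go back to Hudson \cite{Hudson} and von Waldenfels \cite{vW}, and there are three main routes to them. (a) The proof in \cite{FHMR} adjoins anticommuting sources $J$, factorizes the expectation of an exponential, takes its logarithm $W[J]$, and expands in $J$ to recover the correlators. Generating functions also underlie the results on fermionic states in \cite{LyuBu,CSG}. (b) The method of moments \cite{GvW,vW}, reviewed in \cite{Skeide}, sorts the $N^r$ terms of a correlator by the partition formed by their equal indices, and counts to show that pairings dominate. This gives the limit, while \eqref{eq:intro} needs a further argument. (c) Cumulants may be defined through auxiliary copies of the variables. Lehner \cite{Lehner}, whose framework includes fermions, weights the copies by roots of unity following Good, and Hasebe and Saigo \cite{HS} extract the term linear in the number of copies. Scaling then follows quickly, but these cumulants must be identified with the usual ones; in \cite{Lehner} this uses M\"obius inversion on the partition lattice.

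In this paper we obtain both \eqref{eq:intro} and the Gaussian limit directly from the recursion that defines connected correlators. That recursion reads $G_a=\kappa_a\wedge G$, where $G$ collects the correlators, the subscript fixes their first argument, and $\wedge$ is an associative product. Adding an independent field multiplies $G$ on the right, whereas $\kappa_a$ stands on the left. Each summand therefore hands its own recursion to the sum. The resulting identity, equation \eqref{eq:main}, takes the place of the sources, the counting, and the auxiliary copies. It is in this sense that the proof is simpler: route (a) is also brief once its calculus is in place, but here that calculus is not needed.

The ingredients are classical. The recursion is due to Thiele (see \cite{Hald}), and its fermionic form is equation (24) of \cite{Lukkarinen}; see \cite{LM,LP} for related work on cumulants and Wick polynomials. The product $\wedge$ is the exterior product, whose commuting version underlies Ruelle's algebraic treatment of truncated functions \cite{Ruelle}. Leaving out one summand is the basic device of Stein's method \cite{Stein}. The closest precedent that we know is the work of Barbour \cite{Barbour}, who expands $\E[Xf(X)]$ in cumulants one summand at a time to obtain asymptotic expansions for real variables. Our contribution is the observation that this step, read as an exact identity and combined with uniqueness in the recursion, is by itself a proof of the Grassmann CLT.

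The statement and its proof are in Section \ref{sec:CLT}. In Section \ref{sec:NN} we check the hypotheses for the two architectures of \cite{FHMR}, and in Section \ref{sec:conclusions} we summarize. Sources appear only in the appendices, which translate to other conventions.

\section{Grassmann Correlators and the Central Limit Theorem}\label{sec:CLT}

This section treats Grassmann vectors and Grassmann fields together. A field $Y$ has components $Y(a)$, where the label $a$ ranges over an arbitrary set. It is an index in $\{1,\dots,d\}$ in the discrete case and a point of $\mathbb{R}^d$ in the continuous case. All components of all fields are odd and anticommute with one another.

The expectation $\E$ is a linear map on polynomials in the fields with $\E[1]=1$; in particular, all moments are finite. Its values lie in a fixed finite-dimensional Grassmann algebra $\Lambda$, and it preserves parity.\footnote{Usually $\Lambda=\mathbb{C}$, so that odd moments vanish. A larger $\Lambda$ allows Grassmann generators that are not integrated over, as in Section \ref{sec:NN}. One may also admit non-zero complex odd moments, at the price of an order-dependent notion of independence. Appendix \ref{app:odd} reduces that convention to the present one.} Fields $X_1,\dots,X_N$ are independent if $\E[FH]=\E[F]\,\E[H]$ whenever $F$ and $H$ are polynomials in disjoint sets of these fields. They are identically distributed if they have the same correlators, which we take not to depend on $N$. Our goal is the following.

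\begin{quote}
\textbf{Grassmann CLT.} Let $X_1,\dots,X_N$ be i.i.d.\ mean-zero Grassmann fields with finite moments, and let $\psi=N^{-1/2}\sum_i X_i$. For all $N,r\geq1$ and all labels, the connected correlators satisfy
\begin{equation}
  \kappa^{\psi}(a_1,\dots,a_r)=N^{1-r/2}\,\kappa^{X_1}(a_1,\dots,a_r)\;.\label{eq:scaling}
\end{equation}
As $N\to\infty$ with the labels fixed, $\psi$ becomes Gaussian with two-point function $C(a,b)=\E[X_1(a)X_1(b)]$. That is, the connected correlators with $r>2$ tend to zero, and
\begin{equation}
  \E[\psi(a_1)\cdots\psi(a_r)]=\Pf\big[C(a_j,a_k)\big]_{j,k=1}^r+\mathcal{O}(N^{-1/2})\;,\label{eq:wick}
\end{equation}
where the Pfaffian is zero for odd $r$.
\end{quote}

\noindent Equation \eqref{eq:scaling} contains both the discrete result (2.10) and the continuous result (2.25) of \cite{FHMR}.

\subsection{Connected Correlators}

Let $I=(a_1,\dots,a_r)$ be a list of labels, and write $Y_I=Y(a_1)\cdots Y(a_r)$, with $Y_\emptyset=1$. A splitting $I=A\sqcup B$ distributes the positions of $I$ between two sublists, possibly empty, each kept in its original order. Let $\sgn(A,B)$ be the sign of the permutation that moves $A$ in front of $B$. For $\Lambda$-valued functions of lists, set
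\begin{equation}
  (f\wedge g)(I)=\sum_{I=A\sqcup B}\sgn(A,B)\,f(A)\,g(B)\;.\label{eq:wedge}
\end{equation}
This product is bilinear. It is also associative: since signs of permutations multiply, both bracketings of $f\wedge g\wedge h$ give $\sum_{I=A\sqcup B\sqcup D}\sgn(A,B,D)\,f(A)\,g(B)\,h(D)$.

We write the correlators of $Y$ as
\begin{equation}
  G^Y(I)=\E[Y_I]\;,\qquad G^Y_a(I)=\E[Y(a)\,Y_I]\;.
\end{equation}
A correlator is a sum over the choices of the connected cluster containing its first field, multiplied by the full correlator of the remaining fields. In symbols,
\begin{equation}
  G^Y_a=\kappa^Y_a\wedge G^Y\;,\label{eq:def}
\end{equation}
which is the standard recursive definition of the connected correlators $\kappa^Y_a(I)=\kappa^Y(a,I)$. Since $G^Y(\emptyset)=1$, the right side evaluated on $I$ is $\kappa^Y_a(I)$ plus terms containing $\kappa^Y_a$ on shorter lists. Hence \eqref{eq:def} has \emph{exactly one} solution $\kappa^Y_a$. For a mean-zero field, for instance, it gives $\kappa_1=0$, $\kappa_{12}=G_{12}$, and the familiar
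\begin{equation*}
  \kappa_{1234}=G_{1234}-G_{12}G_{34}+G_{13}G_{24}-G_{14}G_{23}\;,
\end{equation*}
where the digits abbreviate the arguments. Appendix \ref{app:W} recalls why these are also the coefficients of $W[J]$, a fact about a single field that involves no sums or independence.

\subsection{Proof in the Discrete and Continuous Cases}\label{sec:proof}

Let $S=\sum_i X_i$, and let $R_i=S-X_i$ be the sum with the $i$-th term left out. By independence, for all lists $A$ and $B$,
\begin{equation}
  \E\big[(X_i)_A\,(R_i)_B\big]=\E\big[(X_i)_A\big]\;\E\big[(R_i)_B\big]\;.\label{eq:indep}
\end{equation}
Multiplying out $S=X_i+R_i$ gives $S_I=\sum_{I=A\sqcup B}\sgn(A,B)\,(X_i)_A(R_i)_B$. Taking the expectation, without and with a factor $X_i(a)$ in front, we find
\begin{equation}
  G^S=G^{X_i}\wedge G^{R_i}\;,\qquad
  \E[X_i(a)\,S_I]=\big(G^{X_i}_a\wedge G^{R_i}\big)(I)\;.\label{eq:split}
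\end{equation}
Now sum the second equation over $i$, insert the definition \eqref{eq:def} for $X_i$, move the brackets, and use the first equation:
\begin{equation}
  \boxed{\;G^S_a=\sum_{i}\big(\kappa^{X_i}_a\wedge G^{X_i}\big)\wedge G^{R_i}
  =\sum_{i}\kappa^{X_i}_a\wedge\big(G^{X_i}\wedge G^{R_i}\big)
  =\Big(\sum_{i}\kappa^{X_i}_a\Big)\wedge G^S\;}\label{eq:main}
\end{equation}
This is the equation that defines $\kappa^S_a$. By uniqueness, $\kappa^S=\sum_i\kappa^{X_i}=N\kappa^{X_1}$. Finally, every term of \eqref{eq:def} contains each label once, so uniqueness also shows that rescaling a field by $t$ multiplies its $r$-th connected correlator by $t^r$. Taking $t=N^{-1/2}$ proves \eqref{eq:scaling}. In particular $\kappa^\psi(a)=0$, $\kappa^\psi(a,b)=C(a,b)$, and all higher connected correlators are $\mathcal{O}(N^{-1/2})$.

The same recursion gives \eqref{eq:wick} by induction on $r$, starting from $G^\psi(\emptyset)=1$. The correlators of order below $r$ are bounded in $N$ by the induction hypothesis, so \eqref{eq:def} for $\psi$ becomes
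\begin{equation}
  G^\psi(a_1,\dots,a_r)=\sum_{k=2}^r(-1)^k\,C(a_1,a_k)\,G^\psi(a_2,\dots,\widehat{a_k},\dots,a_r)+\mathcal{O}(N^{-1/2})\;,
\end{equation}
where the hat marks an omitted label. Inserting \eqref{eq:wick} at order $r-2$ turns the sum into the expansion of the Pfaffian along its first row. This completes the proof. \hfill$\square$

\subsubsection*{Gaussianity without Mutual Independence}

Independence entered only through \eqref{eq:indep}. The theorem therefore holds, with its other hypotheses unchanged, whenever each $X_i$ is independent of the sum of the others.

This condition is strictly weaker for $N\geq3$. To see it, let the $X_i(a)$ be distinct Grassmann generators, i.i.d.\ under a complex-valued expectation $\E$. Fix a label $b$, let $\partial_i$ be the left derivative with respect to $X_i(b)$, and define, for $\alpha\in\mathbb{C}$,
\begin{equation}
  \E_\alpha[F]=\E[F+\alpha\,\Delta F]\;,\qquad
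  \Delta=(\partial_1-\partial_2)(\partial_2-\partial_3)=\partial_1\partial_2+\partial_2\partial_3+\partial_3\partial_1\;.
\end{equation}
A polynomial in $X_i$ and $R_i$ is annihilated by $\partial_j-\partial_k$ whenever $j,k\neq i$. By its cyclic symmetry, $\Delta$ can always be written with such a factor on the right. Thus $\E_\alpha=\E$ on these polynomials, and \eqref{eq:indep} holds for every $\alpha$. On the other hand, $\E_\alpha[X_1(b)X_2(b)]=-\alpha$ while the means vanish, so $X_1$ and $X_2$ are correlated when $\alpha\neq0$.

\section{Applications in Grassmann Neural Network Field Theories}\label{sec:NN}

The networks of \cite{FHMR} have the form
\begin{equation}
  \Psi_\mu(x)=\frac{1}{\sqrt N}\sum_{i=1}^N w_{\mu i}\,\rho_i(x)\;,
\end{equation}
with output weights $w$ and post-activations $\rho_i(x)=\rho(x;\theta_i)$. We assume that the weight vectors $w_{\cdot i}$ are i.i.d.\ with mean zero, that the parameters $\theta_i$ are i.i.d.\ and independent of the weights, and that all moments of the weights and post-activations are finite. Take the label to be $a=(\mu,x)$ and set $X_i(a)=w_{\mu i}\,\rho_i(x)$. These fields are identically distributed and have mean zero, so it remains to specify $\Lambda$ and check factorization.

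In the case of Grassmann weights and commuting post-activations, $\Lambda=\mathbb{C}$. The expectation is a Berezin integral against a product of even normalized densities, one for each neuron, followed by an ordinary average over the $\theta_i$. Both operations factorize over disjoint sets of neurons.

In the case of commuting weights and Grassmann post-activations, $\rho_i(x)$ is an odd polynomial in fixed generators $\Theta_1,\dots,\Theta_p$ with random coefficients. Let $\Lambda$ be the algebra generated by the $\Theta$'s, and let $\E$ average the coefficients. If $F=\sum_LF_L\Theta_L$ and $H=\sum_MH_M\Theta_M$ involve disjoint sets of neurons, then
\begin{equation}
  \E[FH]=\sum_{L,M}\E[F_L]\,\E[H_M]\,\Theta_L\Theta_M=\E[F]\,\E[H]\;.
\end{equation}

In either case \eqref{eq:scaling} and \eqref{eq:wick} hold for $\Psi$. This recovers the scaling laws (3.7) and (3.13) of \cite{FHMR} with no further cumulant computation.

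\section{Conclusions}\label{sec:conclusions}

We have derived the Grassmann CLT, for i.i.d.\ mean-zero fields with finite moments, from the definition of connected correlators.

In Section \ref{sec:CLT}, associativity showed that $\sum_i\kappa^{X_i}$ solves the recursion defining $\kappa^S$. Uniqueness then gave the exact dependence on the width, and at large $N$ the same recursion became Wick's rule. Every sum in the argument is finite and the labels play no role, which is why the discrete case, the continuous case, and the two architectures of Section \ref{sec:NN} share one proof.

The argument also places a constraint on the use of independence breaking to engineer interactions, as proposed in \cite{FHMR}. If the law of each neuron is held fixed, correlations among the neurons can change the correlators of the network only if some neuron fails to be independent of the sum of the others.

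\appendix

\section{Agreement with the Coefficients of $W[J]$}\label{app:W}

In \cite{FHMR} the connected correlators are read off from $W=\log Z$. That these agree with the truncated correlators is standard (see, e.g., \cite{Salmhofer}), and we include the check to fix the signs.

Any one correlator involves finitely many labels. Introduce an odd source $J_a$ for each of them, anticommuting with the fields and with the odd elements of $\Lambda$, and let $\E$ pass sources out to the left. In the continuum this amounts to choosing $J(x)=\sum_aJ_a\,\delta(x-a)$. Then
\begin{align}
  Z=\E\big[e^{\sum_aJ_aY(a)}\big]&=\sum_{r\geq0}\frac{1}{r!}\sum_{a_1,\dots,a_r}J_{a_r}\cdots J_{a_1}\,G^Y(a_1,\dots,a_r)\;,\\
  W=\log Z&=\sum_{r\geq1}\frac{1}{r!}\sum_{a_1,\dots,a_r}J_{a_r}\cdots J_{a_1}\,K(a_1,\dots,a_r)\;,
\end{align}
where the second line defines the antisymmetric coefficients $K$. Reversing the order of the sources produces the factor $(-1)^{r(r-1)/2}$ of \cite{FHMR}. In terms of left derivatives $\partial_I=\partial_{a_1}\cdots\partial_{a_r}$ with respect to the sources, $G^Y(I)=\partial_IZ|_{J=0}$ and $K(I)=\partial_IW|_{J=0}$.

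Since $W$ is even, $\partial_aZ=(\partial_aW)Z$. Since $\partial_aW$ is odd, the graded Leibniz rule gives
\begin{equation}
  \partial_I\partial_aZ=\sum_{I=A\sqcup B}\sgn(A,B)\,(-1)^{|B|}\,(\partial_A\partial_aW)(\partial_BZ)\;.
\end{equation}
Moving $\partial_a$ to the front produces $(-1)^{|I|}$ on the left and $(-1)^{|A|}$ on the right, and these cancel against $(-1)^{|B|}$. At $J=0$ we obtain $G^Y_a=K_a\wedge G^Y$, where $K_a(I)=K(a,I)$. Hence $K=\kappa^Y$ by uniqueness.

\section{Complex-Valued Odd Moments}\label{app:odd}

Suppose that $\E$ is complex-valued but need not vanish on odd polynomials. For odd $F$ we have $F(X_1)F(X_2)=-F(X_2)F(X_1)$, so factorization in both orders would force $\E[F(X_1)]^2=0$. Independence must then be understood in one fixed order,
\begin{equation}
  \E[F_1\cdots F_N]=\E[F_1]\cdots\E[F_N]\;,\label{eq:ordered}
\end{equation}
where $F_i$ is a monomial in $X_i$. We show that \eqref{eq:scaling} and \eqref{eq:wick} still hold for identically distributed mean-zero fields, with connected correlators defined by $W$.

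Regard the $X_i(a)$ as free Grassmann generators, and let $\overline\E$ be the average of $\E$ over all permutations of the index $i$. This changes neither the correlators of any one $X_i$ nor those of $\psi$. A permutation multiplies \eqref{eq:ordered} by the sign with which it reorders the odd factors. Thus $\overline\E[F_1\cdots F_N]$ equals \eqref{eq:ordered} if at most one $F_i$ is odd, and vanishes otherwise.

Let $\Lambda$ be generated by one odd element $\eta$. Set $\widetilde\E=\overline\E$ on even polynomials and $\widetilde\E=\eta\,\overline\E$ on odd ones. Since $\eta^2=0$, the map $\widetilde\E$ satisfies \eqref{eq:ordered}, and since it preserves parity, it does so in every order. Section \ref{sec:CLT} and Appendix \ref{app:W} therefore apply to $\widetilde\E$.

To return to $\E$, write the partition function of $X_1$ or of $\psi$ as $Z=Z_0+Z_1$, with $Z_0$ even and $Z_1$ odd in the sources. Then $\widetilde Z=Z_0+Z_1\eta$. As $Z_0$ is central and $Z_1^2=(Z_1\eta)^2=0$,
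\begin{equation}
  \log Z=\log Z_0+Z_0^{-1}Z_1\;,\qquad \log\widetilde Z=\log Z_0+Z_0^{-1}Z_1\,\eta\;.
\end{equation}
The full and connected correlators of these fields under $\widetilde\E$ are thus those under $\E$, multiplied by $\eta$ at odd orders. Comparing coefficients gives \eqref{eq:scaling} and \eqref{eq:wick} for $\E$.

\end{document}
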